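# Compositional Finite State Abstractions for Stochastic Networks with Degenerate Noise under a Local Hörmander Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional abstractions of continuous-time stochastic networks are usually certified by incremental stability of the components and a condition on their coupling gains. We show that noise can take the place of both, even when most components have no noise of their own.

We consider bounded-degree networks of $N$ scalar equations with analytic drift, a nondegenerate Gaussian initial state, and additive noise on some nodes. We assume that every coordinate direction is uniformly spanned by Lie brackets of bounded length that start at nearby noisy nodes. We construct a network of finite stochastic automata of bounded interaction range that tracks all $N$ trajectories within $\varepsilon$, with probability $1-\delta$, until time $T$ or exit from a given box. The number of states per node is polynomial in $1/\varepsilon$ and $\log(NT/\delta)$, with a large exponent. Abstract control strategies are refined through a centralized interface. Without the bracket condition, a linear network of five nodes already needs a number of states that grows like a power of $T$.

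## I. Introduction

Abstraction-based synthesis replaces a continuous plant by a finite model, solves the control problem there, and transfers the solution back. For a large network, the model must be assembled from small local pieces. The difficulty is that the errors of these pieces travel through the network and accumulate over time.

The standard remedy is to make the dynamics forget such errors. Building on [2], Mallik, Soudjani, Schmuck and Majumdar [1] abstract networks of stochastic differential equations whose components are incrementally stable and satisfy simultaneous gain inequalities. Noise is a cost in their analysis, and it puts a floor under the certified precision. Without stability, a Grönwall estimate asks for a grid that is exponentially fine in the horizon.

In this paper we hide the errors in the noise. The obstacle is that physical noise is usually degenerate. It drives velocities and not positions, and it may reach a subsystem only through other subsystems. A rounding error in a noise-free coordinate makes the path law singular, so it cannot be removed by a change of measure.

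Our main result (Thm. V.1) overcomes this under a local form of Hörmander's condition [13]. It covers bounded-degree networks with analytic drift, additive noise and a Gaussian initial state. Until the network leaves a given box, it is tracked by an abstraction with
$$\mathrm{poly}\big(1/\varepsilon,\ \log(NT/\delta)\big)$$
states per node. No stability or gain condition is imposed. The abstraction also reproduces every controller that reads noisy quantized sensors (Cor. V.2). The bracket condition cannot be dropped (Thm. V.4).

The construction has three parts.

1. An abstract configuration stands for a narrow Gaussian law with a *sparse* covariance matrix, stored in local pieces.
2. Random local jumps cancel the errors of linearization, truncation and rounding up to an exponentially small remainder. Each jump uses up a little variance in every nearby direction.
3. The bracket condition lets each node recover that variance from nearby noise.

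Our results relate to several lines of work. Later compositional constructions use storage functions with a dissipativity condition [3], or incremental stability in discrete time [4]. The Bayesian network abstractions of [5] need no stability, but they assume discrete time and Lipschitz conditional densities, and their local sizes are polynomial in $NT/\delta$. The closest result for degenerate noise is that of Kontoyiannis and Meyn [6], who approximate hypoelliptic diffusions by finite hidden Markov models. Their theorem is qualitative, monolithic and without control.

We also borrow several ideas. Guarantees with a precision and a failure probability appear in [7]. Gaussian mixture propagation is classical [8], with error analyses in [9], [10]. Our interface is the coupling associated with an intertwining [11], [12]. Lemma II.3 adapts Norris' argument [14], using a restriction to a cone of directions as in [15] and pathwise roughness as in [16].

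Sec. II introduces the networks and Sec. III constructs the automata. Sec. IV relates the two, and Sec. V states the main results. The proofs are collected in the appendix.

## II. Stochastic Control Systems

### A. Notation

We write $\|x\|$ for the infinity norm, $|x|$ for the Euclidean norm, and $\|\cdot\|_1$ for the $L^1$ norm. The unit vectors of $\mathbb R^N$ are $e_i$, and $E_i=e_ie_i^T$. For a set $S$ of indices, $I_S=\sum_{i\in S}E_i$. Vectors and matrices indexed by $S$ are padded with zeros when needed. The centered Gaussian density with covariance $\Gamma$ is $g_\Gamma$. The Lie bracket is $[f,V]=DV\,f-Df\,V$.

### B. Network of Stochastic Control Systems

**Definition II.1.** A network $\Sigma$ has an undirected graph on $\{1,\dots,N\}$ of degree at most $d$, a set $G$ of *noisy* nodes, finite input sets $U_i$, and dynamics
$$d\xi_i=f_i(\xi,u_i)\,dt+\mathbf 1_{i\in G}\,dB_i,\qquad \xi(0)\sim\mathcal N(x^0,\sigma_0^2I).\tag{II.1}$$
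The $B_i$ are independent Brownian motions. We write $\mathcal N_m(i)$ for the ball of radius $m$ about $i$ in the graph. The drift $f_i$ depends only on the coordinates in $\mathcal N_1(i)$. Inputs are constant on $[k,k+1)$. At each integer time $k$, node $i$ emits a *sensor symbol*
$$y_i(k)=\kappa_i\big(\xi_i(k)+\sigma_1\zeta_{i,k}\big),$$
where $\kappa_i$ is measurable and the $\zeta_{i,k}$ are independent standard Gaussians.

A subsystem with a vector state is a group of nodes. A constant noise matrix of any rank is brought to the form (II.1) by a linear change of coordinates within the subsystem. We fix an operating box $D=[-\varrho,\varrho]^N$ containing $x^0$, and put $D_m=[-\varrho-m,\varrho+m]^N$.

**Assumption 1 (Regularity).** For some $\Lambda\ge2$, all $i$ and all inputs:

1. $f_i$ is smooth with bounded derivatives, and $f_i$ and its first partial derivatives are bounded by $\Lambda$.
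2. About each point of $D_2$, $f_i$ extends holomorphically to the polydisc of radius $1/\Lambda$, with modulus at most $\Lambda$.
3. $\varrho\le\Lambda$, $\sigma_0,\sigma_1\in[1/\Lambda,1]$, and $\kappa_i$ takes at most $\Lambda$ values.

An unbounded analytic drift can be cut off outside $D_3$. This does not change the motion before exit from $D$.

### C. Local Hörmander Condition

Fix an input $u$. For $j\in G$ let $\mathcal V_j^0=\{e_j\}$ and
$$\mathcal V_j^{m+1}=\mathcal V_j^m\cup\{[f,V],\ \partial_kV \mid V\in\mathcal V_j^m,\ k\in G\}.$$
By induction, a field in $\mathcal V_j^m$ has nonzero components only in $\mathcal N_m(j)$ and depends only on coordinates in $\mathcal N_{m+1}(j)$.

**Assumption 2 (Local Hörmander condition).** There is $r\ge1$ with the following property. For all $i$, all $x\in D$ and all $u$, the vector $e_i$ is a linear combination of the vectors $V(x)$ with $V\in\mathcal V_j^r$ and $j\in G\cap\mathcal N_r(i)$. The absolute values of the coefficients sum to at most $\Lambda$.

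The next criterion is a nonlinear version of zero forcing [18].

**Proposition II.2.** Let Assump. 1 hold. Give each node a depth in $\{0,\dots,m\}$, $m\ge1$, where the nodes of depth $0$ are those of $G$. Suppose every $i\notin G$ has a neighbor $j$ of smaller depth such that $|\partial_jf_i|\ge1/\Lambda$ on $D$, and every $l\ne i$ with $\partial_jf_l\not\equiv0$ has smaller depth than $i$. Then Assump. 2 holds with $r=2m$, after $\Lambda$ is raised to a power depending on $d$ and $m$.

This covers networks of second-order agents with noisy velocities and analytic coupling forces of any strength. It also covers the platoon
$$\ddot p_i=F(p_{i-1}-p_i)-\dot p_i+u_i,\qquad |F'|\ge1/\Lambda,$$
with noise only on the leader and every $m$-th vehicle. Assump. 2 is more general than the criterion. For example, unit-speed unicycles coupled through their noisy headings satisfy it with $r=2$.

### D. Propagation of Noise

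From now on Assumps. 1 and 2 hold, except in Thm. V.4. The letter $C$ denotes constants that depend only on $d$ and $r$. The integer $L\ge\Lambda$ is sufficiently large in terms of $d$ and $r$. A quantity is *negligible* if it is at most $L^Ce^{-L}$. The horizon $T$ is a positive integer.

Divide time into *windows* of length $\Delta=L^{-6}$. On a window $[t_0,t_1]$, let $\dot J=-J\,Df(\xi(t))$ with $J(t_1)=I$, and define
$$W_j=\int_{t_0}^{t_1}J(t)E_jJ(t)^T\,dt .$$
This is the contribution of $B_j$ to the Malliavin covariance matrix.

**Lemma II.3.** There are an integer $b\ge\max(r,10)$, depending only on $d$ and $r$, and an event $\mathcal E$ determined by the Brownian motions, with $\mathbb P(\mathcal E^c)\le NTL^Ce^{-L}$. On $\mathcal E$ the following hold for all inputs.

(a) For $\theta=L^{-n}$ with integer $8\le n\le9b$, we have $|B_j(t)-B_j(t')|\le L\sqrt\theta$ for all $j$ and all $t,t'\le T$ with $|t-t'|\le\theta$.

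(b) Suppose $\xi$ stays in $D$ during a window in $[0,T]$. If $|\eta|=1$ and $\eta_i^2\ge1/L$, then $\eta^TW_j\eta\ge L^{2-b}$ for some $j\in G\cap\mathcal N_r(i)$.

## III. From Stochastic Control Systems to Automata Networks

We use a variant of stochastic automata networks [17].

**Definition III.1.** An *automata network* $\widehat\Sigma$ of range $\rho$ gives each node a finite state set and a real output. Some states are *flagged*. The configuration changes by random moves. Each move belongs to a node $i$, reads only states and inputs in $\mathcal N_\rho(i)$, and alters only states there. A move is either scheduled at a multiple of a *tick* $\gamma$, where $1/\gamma\in\mathbb N$, or occurs spontaneously at a time-dependent rate. Apart from initialization, the schedule and rates have period $1$.

A *run* lists the inputs and the configurations at the ticks, and ends at the first flag. We write $\hat\xi(t)$ for the output vector at the last tick not later than $t$. At integer times, the configurations form a time-homogeneous finite Markov decision process.

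Our construction uses the parameters
$$\beta=L^{-b},\quad s=\beta^3,\quad v=\beta s^2,\quad a=v/L^2,\quad \gamma=s^3,\quad h=s^5,\quad\lambda=L^5,$$
and the sets $S_i=\mathcal N_{2b+1}(i)$. The Gaussian laws will have variances between orders $v$ and $s^2$. A correction uses up variance $a$, and $h$ is the lattice spacing.

### A. Splitting a Gaussian

Let $S\subseteq S_i$ for some $i$, and let $P$ be positive definite on $\mathbb R^S$. Define $K_P$ as the probability distribution proportional to $g_P$ on
$$\{z\in h\mathbb Z^S\mid z^TP^{-1}z\le L^2\}.$$
A translate of the lattice is also allowed. For a constant-coefficient operator $\mathcal D=\sum_\alpha k_\alpha\partial^\alpha$, define the submultiplicative norm
$$\langle\mathcal D\rangle=\sum_\alpha|k_\alpha|\,(2L/\sqrt a)^{|\alpha|}.$$

**Lemma III.2.** (a) If $P\succeq\mu I_S$ and $\Gamma-P\succeq\mu I$ with $\mu\ge L^2h^2$, then
$$\Big\|\sum_zK_P(z)\,g_{\Gamma-P}(\cdot-z)-g_\Gamma\Big\|_1\le e^{-L}.$$

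(b) Let $P=aI_S$ and $\Gamma-P\succeq aI$. Let $\mathcal D$ have order at most $L+1$ and involve only coordinates in $S$. Put $\Psi=\mathcal Dg_P/g_P$. Then $|\Psi|\le\langle\mathcal D\rangle$ on the support of $K_P$, and
$$\Big\|\sum_zK_P(z)\Psi(z)\,g_{\Gamma-P}(\cdot-z)-\mathcal Dg_\Gamma\Big\|_1\le\langle\mathcal D\rangle e^{-L}.$$

### B. The Local Automata

Node $j$ stores a *center* $c_j$, which is its output, a symmetric matrix $M_j$ indexed by $\mathcal N_b(j)$, a counter $\ell_j\in\{0,\dots,2L\}$, and a sensor symbol. At time $t\in[0,\gamma]$ within a tick, a configuration $q$ stands for the density $g_q=g_\Gamma(\cdot-c)$, where
$$\Gamma=s^2\sum_jM_j-a\sum_j\ell_jI_{S_j}+(1-s^2)\,t\,I_G.\tag{III.1}$$
We write $[\cdot]_h$ for entrywise rounding to $h\mathbb Z$. There are five kinds of *steps*.

**Start.** At time $0$, set $c_j=x_j^0+z$ with $z\sim K_{\sigma_0^2-2v}$, using the translate that puts $c_j$ in $h\mathbb Z$. The covariance after this step is defined to be $2vI$. A reset follows.

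**Drift.** At the beginning of a tick, let $A_j$ be the restriction of $Df(c)$ to the rows and columns in $\mathcal N_b(j)$. Node $j$ computes and stores
$$\dot c_j=\gamma^{-1}[\gamma f_j(c,u_j)]_h,\qquad M_j^+=\big[(I+\gamma A_j)M_j(I+\gamma A_j)^T+\gamma\mathbf 1_{j\in G}E_j\big]_h.\tag{III.2}$$
During the tick, $c_j$ moves with velocity $\dot c_j$ and $M_j$ moves linearly to $M_j^+$. These interpolated values are functions of the stored data and the clock.

In addition, while $\ell_i<2L$, node $i$ performs *corrections*. At rate
$$\big(\lambda+\Psi_i(z)\big)K_{aI_{S_i}}(z),\tag{III.3}$$
it adds $z$ to the centers in $S_i$ and increases $\ell_i$ by one. The function $\Psi_i$ is defined below.

**Release.** At the end of the tick, each $j\in G$ adds an independent sample of $K_{(1-s^2)\gamma}$ to $c_j$. The last term of (III.1) returns to zero.

**Refill.** After the last release of a window, node $i$ forms
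$$P_i=s^2\!\!\sum_{j\in\mathcal N_r(i)}\!\frac{M_j}{|\mathcal N_r(j)|}+(3v-a\ell_i)I_{S_i}-(3|S_i|+2)\,vE_i.\tag{III.4}$$
It adds an independent sample of $K_{P_i}$ to the centers in $S_i$. Since graph distance is symmetric,
$$\sum_iP_i=\Gamma-2vI.\tag{III.5}$$
The covariance after this step is defined to be $2vI$. A reset follows.

**Reset.** Set $M_j=\beta E_j$ and $\ell_j=0$, so that (III.1) gives $\Gamma=vI$. At a noninteger time, add a sample of $K_v$ to $c_j$. At an integer time, draw $Y\sim\mathcal N(c_j,2v+\sigma_1^2)$ conditioned on $|Y-c_j|\le L$, and store the symbol $\kappa_j(Y)$. With
$$c'=c_j+\frac{2v(Y-c_j)}{2v+\sigma_1^2},\qquad v'=\frac{2v\sigma_1^2}{2v+\sigma_1^2}\in[3v/2,\,2v],$$
set $c_j=c'+z\in h\mathbb Z$, where $z\sim K_{v'-v}$. The variable $Y$ only defines the transition probabilities and is not stored.

After each step, node $i$ raises a **flag** if $|c_i|>\varrho+1$ or $\ell_i>L$. Just before a refill, it also raises a flag unless $P_i\succeq vI_{S_i}$.

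### C. The Correction Rates

For a polynomial $p$, put $p^\Gamma(\omega)=\mathbb E\,p(Z-\Gamma\omega)$ with $Z\sim\mathcal N(0,\Gamma)$. Differentiating $e^{k^Tx}g_\Gamma(x)=e^{k^T\Gamma k/2}g_\Gamma(x-\Gamma k)$ at $k=0$ gives
$$p\,g_\Gamma=p^\Gamma(\nabla)\,g_\Gamma.\tag{III.6}$$
This identity involves $\Gamma$ and not $\Gamma^{-1}$. For sparse $\Gamma$, it turns multiplication by a local polynomial into a local differential operator.

At the current center $c$, let $A=Df(c)$, and let $T_i$ be the Taylor polynomial of $f_i$ of degree $L$. Define
$$p_i(x)=T_i(c+x)-\dot c_i-(Ax)_i,\qquad \Xi=A\Gamma+\Gamma A^T+I_G-\dot\Gamma,$$
$$\mathcal D_i=-\partial_i\,p_i^\Gamma(\nabla)+\tfrac12\sum_l\Xi_{il}\,\partial_i\partial_l,\qquad \Psi_i=\mathcal D_ig_{aI_{S_i}}/g_{aI_{S_i}}.$$

**Lemma III.3.** Throughout every drift step that precedes the first flag, whatever corrections occur:

(a) The entries of $M_j$ are at most $1$ in modulus, and those of $\Gamma$ are at most $Cs^2$. Moreover $\Gamma\succeq(v/2)I$, even without the last term of (III.1).

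(b) $\mathcal D_i$ has order at most $L+1$, involves only coordinates in $S_i$, and satisfies $\langle\mathcal D_i\rangle\le\lambda$.

In particular, the rates (III.3) are nonnegative and sum to at most $2\lambda$ for each $i$.

## IV. Tracking Abstractions

A *strategy* chooses the input at each integer time, possibly at random, from the run so far. An *interface* is a causal randomized device that reads the inputs, the sensor symbols and the state $\xi$ at the ticks, and produces abstract configurations. A strategy and an interface together form a controller for $\Sigma$. Inputs after the first flag are arbitrary.

**Definition IV.1.** $\widehat\Sigma$ is an *$(\varepsilon,\delta,T)$-abstraction* of $\Sigma$ on $D$ if one interface achieves the following for every strategy.

(a) The run on $[0,T]$ produced by the interface in closed loop with $\Sigma$ has a law within total variation distance $\delta$ of the run of $\widehat\Sigma$.

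(b) With probability at least $1-\delta$, we have $\|\xi(t)-\hat\xi(t)\|\le\varepsilon$ for all $t\le T$ before the first flag, and no flag is raised at a time $t\le T$ with $\xi([0,t])\subseteq D$.

Our construction meets this definition because each step almost preserves the meaning of a configuration. The configuration before the start is assigned the density of $\xi(0)$.

**Lemma IV.2.** Consider a step from an unflagged reachable configuration $q$ under a fixed input, with transition probabilities $\Pi(q,q')$. Let the plant state have density $g_q$ before the step. Let $p(y,\cdot)$ be the joint density of the emitted symbol vector and the plant state after the step. Then
$$\sum_y\Big\|p(y,\cdot)-\sum_{q':\,y(q')=y}\Pi(q,q')\,g_{q'}\Big\|_1\le NL^Ce^{-L}.\tag{IV.1}$$
Here $y(q')$ is the stored symbol vector for a reset at an integer time. For all other steps, $y$ is a dummy symbol.

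## V. Compositional Abstraction

### A. Main Result

**Theorem V.1.** For all $d$ and $r$ there is $C$ with the following property. Let $\Sigma$ be a network as in Def. II.1 satisfying Assumps. 1 and 2, and let $\varepsilon,\delta\in(0,1)$ and $T\ge1$. Then $\Sigma$ has an $(\varepsilon,\delta,T)$-abstraction on $D$ of range at most $C$, with at most
$$\Big(\Lambda+\frac1\varepsilon+\log\frac{NT}{\delta}\Big)^{C}$$
states per node. The moves of node $i$ are determined by $d$, $r$, $\varrho$, one common integer $L$, and the data of $\Sigma$ in $\mathcal N_C(i)$. Before the first flag, the interface stores the true sensor symbols.

### B. Controller Synthesis

Let $\Theta$ be a Borel set of continuous paths $[0,T]\to D$, such as a continuous-time safety or reach-avoid requirement. Let $\Theta^-$ (resp. $\Theta^+$) be the set of unflagged runs for which every (resp. some) continuous path within $\varepsilon$ of $\hat\xi$ lies in $\Theta$. Write $\widehat{\mathbb P}$ for probabilities in $\widehat\Sigma$.

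**Corollary V.2.** In the setting of Thm. V.1, every strategy satisfies
$$\widehat{\mathbb P}(\Theta^-)-2\delta\le\mathbb P(\xi\in\Theta)\le\widehat{\mathbb P}(\Theta^+)+2\delta .$$
Suppose some controller that reads only sensor symbols, with arbitrary memory, achieves $\mathbb P(\xi\in\Theta)=p$. Then a strategy maximizing $\widehat{\mathbb P}(\Theta^+)$ keeps $\xi$ within $2\varepsilon$ of a path in $\Theta$ with probability at least $p-4\delta$.

**Remark V.3.** The size bound is polynomial in $\Lambda$. The radius of the box and the bounds on the data may therefore grow like a power of $\log(NT/\delta)$ without changing its form.

The exponent is very large, so the theorem describes scaling and is not a practical algorithm. The product of the local state sets remains exponential in $N$, and the interface uses the whole state vector. Unlike [1], we do not allow state-dependent diffusion or a deterministic initial state.

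### C. The Bracket Condition Cannot Be Dropped

It is not enough that noise reaches every node along a short path. Let $\vartheta=\pi(1+\sqrt5)$, and consider the five real nodes $x\in\mathbb R$, $z_1,z_2\in\mathbb C$ with
$$dx=-x\,dt+dB,\qquad \dot z_k=\mathrm i\vartheta z_k-(z_1+z_2)+x,\quad k=1,2.\tag{V.1}$$
The initial mean is $(x,z_1,z_2)=(0,1,0)$ and $\sigma_0=1/100$. Take $\varrho=C_0\log T$ for a large absolute constant $C_0$, and cut the drift off outside $D_3$. With any fixed sensors, Assump. 1 holds with $\Lambda=O(\log T)$.

**Theorem V.4.** There is $c_0>0$ such that, for $T\ge2$, every $(\frac1{20},\frac1{100},T)$-abstraction of (V.1) on $D$ has at least $c_0T^{1/4}$ configurations. Hence some node has at least $(c_0T^{1/4})^{1/5}$ states.

## VI. Conclusion

For bounded-degree analytic networks with additive noise and a Gaussian initial state, a local Hörmander condition can replace both incremental stability and gain conditions in compositional abstraction. On a given box and at a given precision, the local models grow only polylogarithmically with the network size, the horizon and the inverse failure probability. We leave open whether the interface can be decentralized and whether state-dependent diffusion can be included.

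## Appendix

We use two consequences of Assump. 1 throughout. By Cauchy's estimate, the Taylor coefficients of $f_i$ of degree $m$ at a point of $D_2$ are at most $L^{m+1}$ in modulus, and there are at most $(d+1)^m$ of them. Also, $Df$ and its restrictions have operator norm at most $(d+1)L\le L^{-4}/\Delta$.

### A. Proof of Thm. V.1

Take $L=\lceil C_1(\Lambda+1/\varepsilon+\log(NT/\delta))\rceil$ with $C_1=C_1(d,r)$ large.

*Size and range.* A node stores at most $C$ numbers, each ranging over at most $CL/h$ values by Lemma III.3 and the flag rule. It thus has at most $L^C$ states. Inspection of (III.2)–(III.4) and of $\mathcal D_i$ shows that the moves of node $i$ involve only $\mathcal N_{2b+2}(i)$.

*Interface.* Suppose a step starts from $q$, and the plant ends it in state $x'$ with symbol $y$. The interface draws $q'$ with probability proportional to
$$\Pi(q,q')\,\mathbf 1_{y(q')=y}\,g_{q'}(x').$$
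If all these weights vanish, it aborts with a flag.

Let $H_n$ be the record of configurations and inputs after $n$ steps, and let $X_n$ be the plant state at that point. Freeze both at the first flag. Call the law of $(H_n,X_n)$ *ideal* if $H_n$ has its law in $\widehat\Sigma$ and, given $H_n$, $X_n$ has the density of the last configuration. Let $\epsilon_0$ be the right side of (IV.1). We claim that the actual law is within $n\epsilon_0$ of the ideal law.

This is clear for $n=0$. Suppose the law is ideal after $n$ steps, with last configuration $q$. The input is chosen from $H_n$ alone, so $X_n$ still has density $g_q$ given the input. By Lemma IV.2, the law of $(y,X_{n+1})$ is within $\epsilon_0$ of the mixture in (IV.1). The interface is the conditional law of $q'$ given $(y,x')$ under that mixture. Applying it to both laws shows that $(H_{n+1},X_{n+1})$ is within $\epsilon_0$ of ideal. An actual step is a Markov kernel and does not increase total variation distance, so the claim follows by induction.

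There are at most $TL^C$ steps. This proves Def. IV.1(a) with error $NTL^Ce^{-L}$.

*Tracking.* Under the ideal law, each coordinate of $X_n-c$, $n\ge1$, is a mixture of centered Gaussians of variance at most $Cs^2$. Aborts have probability zero. In each window, $\ell_i$ is dominated by a Poisson variable of mean $2\lambda\Delta\le1$, so it exceeds $L$ with probability at most $1/L!$.

By the claim and a union bound, the following hold outside an event of probability $NT^2L^Ce^{-L}\le\delta$:

- $\mathcal E$ occurs, there is no abort, and no counter exceeds $L$;
- $\|\xi-c\|\le Ls$ after every step, up to and including the first flagged one.

We work on this event. By Lemma II.3(a) with $\theta=\gamma=L^{-9b}$, the plant moves by at most $2L\sqrt\gamma\le s$ during a tick. Hence $\|\xi-\hat\xi\|\le2Ls\le\varepsilon$ before the first flag.

*Flags.* While $\xi$ stays in $D$, the centers stay in $D_1$. It remains to show that the refill test succeeds after a window during which $\xi\in D$.

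We compare the vectors $\phi_{j,m}$ in (B.3) below with $J(t)e_j$, for $t$ in the $m$-th tick. In the Dyson series of $J(t)e_j$, the terms of degree at most $b$ are unchanged when $Df$ is restricted to $\mathcal N_b(j)$. The other terms have total norm at most $\beta^4$, with or without restriction. Replacing $\xi$ by $\hat\xi$ changes the entries of the Jacobian by at most $CL^4s$. Replacing the flow by its Euler product costs at most $CL^2\gamma$. Therefore
$$|\phi_{j,m}-J(t)e_j|\le C(\beta^4+L^4s).$$
Since $s=\beta^3$ and $b\ge10$, (B.3) and its rounding estimate give
$$M_j\succeq\mathbf 1_{j\in G}W_j-\beta^2I .$$

Let $\eta$ be a unit vector supported in $S_i$. By (III.4),
$$\frac{\eta^TP_i\eta}{v}\ge\frac1{C\beta}\sum_{j\in G\cap\mathcal N_r(i)}\eta^TW_j\eta-C\beta+3-\frac1L-C\eta_i^2 .$$
If $\eta_i^2<1/L$, the right side is at least $3-C/L\ge1$. Otherwise Lemma II.3(b) bounds it below by $L^2/C-C\ge1$. Thus $P_i\succeq vI_{S_i}$, which completes Def. IV.1(b). ∎

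### B. Proofs of the Other Statements

**Proof of Prop. II.2.** We show by induction that a node $i$ of depth $k$ satisfies $e_i=\sum_V\alpha_VV$ on $D$, with $V\in\mathcal V_{j'}^k$ and $j'\in G\cap\mathcal N_{2k}(i)$. Each $\alpha_V$ will be a polynomial of bounded size in $f$, its derivatives, and the reciprocals of the derivatives assumed bounded below.

The case $k=0$ is trivial. For $k\ge1$, let $j$ be the neighbor in the hypothesis, with $e_j=\sum\alpha_VV$. Then
$$-\sum_l(\partial_jf_l)\,e_l=[f,e_j]=\sum_V\big((f\cdot\nabla\alpha_V)V+\alpha_V[f,V]\big).$$
Every $l\ne i$ on the left has smaller depth and lies in $\mathcal N_2(i)$. Solving for $e_i$ completes the induction. Cauchy's estimate bounds the coefficients by a power of $\Lambda$. ∎

**Proof of Lemma II.3.** *The event.* Let $\mathcal E$ require (a) and the following roughness property at the same scales $\theta$. For every $j$, every unit vector $w$ supported in $G\cap\mathcal N_{r+1}(j)$, and every interval of length $\theta$ in $[0,T]$, the oscillation of $w^TB$ on that interval is at least $\sqrt\theta/L$.

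Fix a scale. The Gaussian maximal inequality on a grid of mesh $\theta$ shows that (a) fails with probability at most $CNT\theta^{-1}e^{-L^2/C}$.

For fixed $w$, cut a grid interval of length $\theta/2$ into $L^2$ equal pieces. The increments are independent, and each is at most $2\sqrt\theta/L$ in modulus with a fixed probability below one. So the oscillation is at most $2\sqrt\theta/L$ with probability at most $e^{-L^2/C}$. Take a union bound over $j$, the grid intervals, and an $L^{-3}$-net of unit vectors, which has at most $L^C$ points. By (a), passing from the net to any $w$ changes the oscillation by at most $CL^{-2}\sqrt\theta$. This proves the probability bound for any fixed $b$.

*Passing to brackets.* Work on $\mathcal E$, in a window during which $\xi\in D$. Put
$$p(t)=J(t)^T\eta,\qquad z_V(t)=p(t)^TV(\xi(t)),$$
so that $|p|\le2$ and $\dot p=-Df^Tp$. Let $\|z_V\|$ denote the supremum over the window.

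Let $V\in\mathcal V_j^r$, let $|t'-t|\le\theta$, and put $\nu=I_G(B(t')-B(t))$. Coordinatewise,
$$\xi(t')-\xi(t)=\nu+(t'-t)f+O(L^C\theta^{3/2}),\qquad p(t')-p(t)=-(t'-t)Df^Tp+O(L^C\theta^{3/2}).$$
Taylor's formula gives the pathwise expansion
$$z_V(t')-z_V(t)=\sum_{k\in G}z_{\partial_kV}(t)\nu_k+\tfrac12\sum_{k,l\in G}z_{\partial_k\partial_lV}(t)\nu_k\nu_l+z_{[f,V]}(t)(t'-t)+O(L^C\theta^{3/2}).$$

Since $\theta\le\Delta/2$, every $t$ is an endpoint of an interval of length $\theta$ in the window. First choose $t'$ in that interval by roughness in the direction of $(z_{\partial_kV}(t))_{k\in G}$. Then choose $|t'-t|=\theta$. For an integer $c_1\ge0$ independent of $b$, these two choices give
$$\max_{k\in G}\|z_{\partial_kV}\|\le L^{c_1}\big(\theta^{-1/2}\|z_V\|+\theta^{1/2}\big),\tag{B.1}$$
$$\|z_{[f,V]}\|\le L^{c_1}\Big(\theta^{-1}\max_{k,l\in G}\big\{\|z_V\|,\|z_{\partial_kV}\|,\|z_{\partial_k\partial_lV}\|\big\}+\theta^{1/2}\Big).\tag{B.2}$$

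For $n\ge3$ let $\varphi(n)=2(n+c_1+1)$, and take $\theta=L^{-\varphi(n)}$. By (B.1), $\|z_V\|\le L^{-\varphi(n)}$ implies $\|z_{\partial_kV}\|\le L^{-n}$. By (B.2), if the maximum there is at most $L^{-2\varphi(n)}$, then $\|z_{[f,V]}\|\le L^{-n}$.

Set $\psi(n)=\varphi(\varphi(2\varphi(n)))$. For $m<r$, a bound $L^{-\psi(n)}$ on $\|z_V\|$ over $\mathcal V_j^m$ thus yields the bound $L^{-n}$ over $\mathcal V_j^{m+1}$. Let $n_0$ be the $r$-th iterate of $\psi$ at $3$, and put $b=3n_0+5$. All scales used above are among those in (a).

*Conclusion.* Note that $z_{e_j}=p_j$. Suppose $\|p_j\|\le L^{-n_0}$ for all $j\in G\cap\mathcal N_r(i)$. Then Assump. 2 at the end of the window gives $|\eta_i|\le\Lambda L^{-3}$, contradicting $\eta_i^2\ge1/L$.

Hence some $|p_j|$ exceeds $L^{-n_0}$. Since $p_j$ is $L^2$-Lipschitz, $|p_j|\ge L^{-n_0}/2$ on an interval of length $L^{-n_0-2}/2$. Therefore
$$\eta^TW_j\eta=\int p_j^2\,dt\ge L^{-3n_0-3}=L^{2-b}.\qquad∎$$

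**Proof of Lemma III.2.** (a) Completing the square gives
$$g_P(z)\,g_{\Gamma-P}(x-z)=g_\Gamma(x)\,g_Q(z-m(x)),$$
where $m(x)=P(\Gamma^{-1}x)_S$ and $Q^{-1}=P^{-1}+((\Gamma-P)^{-1})_{SS}$. In particular $Q\succeq(\mu/2)I_S$. Poisson summation over $z_0+h\mathbb Z^S$ yields
$$h^{|S|}\sum_zg_Q(z-m)=\sum_{k\in\mathbb Z^S}e^{-2\pi^2k^TQk/h^2}\,e^{2\pi\mathrm i\,k^T(z_0-m)/h}=1+O(e^{-L^2}),$$
uniformly in real $m$.

On $\{z^TP^{-1}z>L^2\}$ we have $g_P\le Ce^{-L^2/4}g_{2P}$. Applying the same summation formula to $P$ and $2P$ shows that truncation and normalization cost at most $Ce^{-L^2/4}$. This proves (a).

(b) For $\omega\in\mathbb C^S$ with $\|\omega\|\le\sqrt a$, consider the holomorphic $L^1$-valued function
$$R(\omega)=\sum_zK_P(z)\frac{g_P(z+\omega)}{g_P(z)}\,g_{\Gamma-P}(\cdot-z)-g_\Gamma(\cdot+\omega).$$
Repeat the proof of (a) with $z+\omega$ and $x+\omega$ in place of $z$ and $x$. Since $\Gamma\succeq aI$, the imaginary part of $\omega-m(x+\omega)$ is at most $C\sqrt a$, and $\|g_\Gamma(\cdot+\omega)\|_1\le C$. For $k\ne0$, the $k$-th Poisson term has modulus at most
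$$\exp\big(-\pi^2a|k|^2/h^2+C\sqrt a\,|k|/h\big)\le e^{-L^2|k|^2}.$$
For $|z|>L\sqrt a$, we have $|g_P(z+\omega)|\le Ce^{-L^2/5}g_{2P}(z)$. Hence $\|R(\omega)\|_1\le Ce^{-L^2/5}$.

For $|\alpha|\le L+1$, Cauchy's estimate now gives
$$\|\partial^\alpha R(0)\|_1\le C(L+1)!\,e^{-L^2/5}a^{-|\alpha|/2}\le e^{-L}a^{-|\alpha|/2}.$$
Summing over the terms of $\mathcal D$ proves the $L^1$ bound.

Finally, with $Z$ standard Gaussian, the Hermite polynomials satisfy $|\mathrm{He}_m(t)|=|\mathbb E(t+\mathrm iZ)^m|\le(|t|+\sqrt m)^m$. This is at most $(2L)^m$ for $|t|\le L$ and $m\le L+1$, so $|\Psi|\le\langle\mathcal D\rangle$. ∎

**Proof of Lemma III.3.** (a) Run (III.2) from the beginning of the window with the same matrices $A_j$, but without rounding. After $n$ ticks the result is
$$M_j^\circ=\beta\,\phi_{j,0}\phi_{j,0}^T+\mathbf 1_{j\in G}\,\gamma\sum_{m=1}^n\phi_{j,m}\phi_{j,m}^T.\tag{B.3}$$
Here $\phi_{j,m}$ is obtained by applying to $e_j$ the factors $I+\gamma A_j$ of ticks $m+1,\dots,n$.

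In the expansion of $\phi_{j,m}$, the terms of degree $k$ in the $A_j$ have total norm at most $L^{-4k}$ and are supported in $\mathcal N_k(j)$. Thus $|\phi_{j,m}-e_j|\le2L^{-4}$, and the entries at distance $b$ from $j$ are at most $2\beta^4$. Rounding changes $M_j^\circ$ by at most $Ch/\gamma=Cs^2$ in operator norm. The upper bounds follow.

The matrix with columns $\phi_{j,0}$ has at most $C$ nonzero entries in each row and column, so it is within $CL^{-4}$ of $I$ in operator norm. Hence $\sum_jM_j\succeq\frac34\beta I$ at the ticks, and by convexity between them. Since $a\sum_j\ell_jI_{S_j}\preceq(Cv/L)I$, the lower bound follows.

(b) The entry $\Gamma_{kl}$ vanishes when $k$ and $l$ are more than $2b$ apart. This gives the support of $\mathcal D_i$, and its order is clear.

Within a tick, a center undergoes at most $CL$ corrections, each of size at most $L\sqrt a$. Its total displacement is therefore at most $CL^2\sqrt a\le CLs$. In particular $c\in D_2$. We bound the three parts of $\mathcal D_i$.

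*Constant term of $p_i$.* We have $|f_i(c)-\dot c_i|\le CL^3\sqrt a+s^2\le CL^3\sqrt a$. This contributes at most $CL^4$ to $\langle\mathcal D_i\rangle$. The linear term of $p_i$ vanishes.

*Higher terms of $p_i$.* By (a), $\langle(\Gamma\nabla)_j\rangle\le CL^2s/\sqrt\beta$ and $\mathbb E|Z_j|^m\le(Cs\sqrt m)^m$. By Hölder's inequality, a monomial of degree $m\le L$ becomes, under $p\mapsto p^\Gamma(\nabla)$, an operator of norm at most $(CL^2s/\sqrt\beta)^m$. The total contribution is at most
$$\frac{2L}{\sqrt a}\,L\sum_{m\ge2}\big(CL^3s/\sqrt\beta\big)^m\le CL^9\beta^{3/2}\le1 .$$

*The matrix $\Xi$.* Let $\Gamma'$ be the sum of the last two terms of (III.1). It is diagonal, with entries at most $CLa$. Then
$$\Xi=s^2\sum_j\big(AM_j+M_jA^T+\mathbf 1_{j\in G}E_j-\dot M_j\big)+A\Gamma'+\Gamma'A^T .$$
By (III.2), the $j$-th bracket consists of three errors:

- the change of $A$ within the tick, at most $CL^4s$;
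- the restriction to $\mathcal N_b(j)$, which involves only rows of $M_j$ at distance $b$ from $j$ and is at most $CL(\beta^4+s^2)$;
- time discretization and rounding, at most $C(L^2\gamma+s^2)$.

Their sum is at most $\beta$, and at most $C$ brackets contribute to any entry. So $|\Xi_{il}|\le C\beta s^2+CL^2a\le CL^2a$, which contributes at most $CL^4$.

Altogether $\langle\mathcal D_i\rangle\le CL^4\le\lambda$. ∎

**Proof of Lemma IV.2.** *Instantaneous steps.* Start, release, refill and a reset at a noninteger time each consist of at most $N$ splittings. Apply Lemma III.2(a) to them one at a time, with $\mu=\gamma/2$. Every intermediate covariance is at least $(v/2)I$. For a release this follows from Lemma III.3(a). For a refill it follows from (III.5) and $P_i\succeq vI_{S_i}$.

In a reset at an integer time, the coordinates are independent. Given its measurement $Y$, a coordinate has law $\mathcal N(c',v')$. Restricting to $|Y-c_j|\le L$ has negligible cost, and Lemma III.2(a) applies for each $Y$. Integrating over each level set of $\kappa_j$ and summing the errors over the coordinates gives (IV.1).

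*Drift.* Let
$$\mathcal A^*g=-\operatorname{div}(fg)+\tfrac12\sum_{i\in G}\partial_i^2g$$
be the Fokker–Planck operator. Between corrections, $g=g_q$ satisfies
$$\partial_tg=-\dot c^T\nabla g+\tfrac12\sum_{k,l}\dot\Gamma_{kl}\partial_k\partial_lg .$$
Using $(x-c)g=-\Gamma\nabla g$ and (III.6), we obtain
$$\mathcal A^*g-\partial_tg=\sum_i\mathcal D_ig-\sum_i\partial_i\big((f_i-T_i)g\big).\tag{B.4}$$

Each term of the last sum has negligible $L^1$ norm. Indeed, where $|x_j-c_j|\le Ls$ for all $j\in\mathcal N_1(i)$, both $f_i-T_i$ and its derivative are at most $L^C(CL^2s)^L$. The complementary set has $g$-probability at most $Ce^{-L^2/C}$. The functions $f_i$, $T_i$, their first derivatives and $\partial_i\log g$ have fourth moments at most $L^C$ under $g$. For the last of these we use $(\Gamma^{-1})_{ii}\le2/v$. Hölder's inequality gives the assertion.

Write $g^z=g_{\Gamma-aI_{S_i}}(\cdot-c-z)$ for the density after a correction $z$ of node $i$, and put $K=K_{aI_{S_i}}$. By Lemmas III.2 and III.3, $\sum_zKg^z-g$ and $\sum_zK\Psi_ig^z-\mathcal D_ig$ are negligible in $L^1$. Since $\mathcal D_ig$ integrates to zero, $\sum_zK\Psi_i$ is negligible too. Hence
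$$\Big\|\sum_z(\lambda+\Psi_i(z))K(z)\,(g^z-g)-\mathcal D_ig\Big\|_1\le L^Ce^{-L}.\tag{B.5}$$

When $\ell_i=2L$, the corrections of node $i$ are disabled, leaving the error $\|\mathcal D_ig\|_1\le2\lambda$. The step starts with $\ell_i\le L$, so this requires at least $L$ corrections within one tick. That has probability at most $1/L!$.

Let $\pi_t$ be the law of the configuration during the step, and put $\bar p_t=\sum_q\pi_t(q)g_q$. The forward equation of the finite chain, together with (B.4) and (B.5), gives
$$\|\partial_t\bar p_t-\mathcal A^*\bar p_t\|_1\le NL^Ce^{-L}.$$
The forward semigroup of (II.1) is an $L^1$ contraction. Duhamel's formula now yields (IV.1). ∎

**Proof of Cor. V.2.** On the event of Def. IV.1(b), a run in $\Theta^-$ forces $\xi\in\Theta$, and $\xi\in\Theta$ forces a run in $\Theta^+$. Def. IV.1(a) then gives both inequalities.

Until the first flag, a controller that reads sensor symbols acts as a strategy. So the maximum of $\widehat{\mathbb P}(\Theta^+)$ is at least $p-2\delta$. Under a maximizing strategy, the run of the interface lies in $\Theta^+$ and tracks $\xi$ within $\varepsilon$ with probability at least $p-4\delta$. ∎

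**Proof of Thm. V.4.** Without the cutoff, $z_1-z_2$ rotates at angular speed $\vartheta$, and $(x,z_1+z_2)$ is a stable linear Gaussian process. A Gaussian maximal inequality on each unit interval shows that the network stays in $D$ on $[0,T]$ with probability at least $0.99$, if $C_0$ is large. Also $|z_1(0)-z_2(0)|\ge0.9$ with probability at least $0.99$.

Let $q_k$ be the abstract chain at integer times, with flagged configurations made absorbing. Let $M$ be its number of states and $\Pi$ its transition matrix. Let $w(q)$ be the output $\hat z_1-\hat z_2$ normalized to modulus one. Set $w(q)=0$ if $q$ is flagged or this difference vanishes.

Tracking within $1/20$ determines the angle of $z_1-z_2$ within $0.16$. By Def. IV.1, with abstract probability at least $0.96$,
$$\operatorname{Re}\big(\overline{w(q_k)}\,w(q_{k+l})\,e^{-\mathrm il\vartheta}\big)\ge\cos0.32\qquad\text{whenever }k+l\le T .$$
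Put $n=\lfloor T/2\rfloor$ and $F=\frac1n\sum_{l<n}e^{-\mathrm il\vartheta}\Pi^lw$. Then
$$|F|\le1,\qquad|\Pi F-e^{\mathrm i\vartheta}F|\le2/n,\qquad \mathbb E|F(q_k)|\ge\tfrac12\quad(k\le n).$$

For $R_k=F(q_{k+1})-e^{\mathrm i\vartheta}F(q_k)$, expanding the square gives
$$\mathbb E|R_k|^2\le\mathbb E|F(q_{k+1})|^2-\mathbb E|F(q_k)|^2+4/n .$$
Thus $\sum_{k<n}\mathbb E|R_k|^2\le5$. We may assume $M\le n$. Some block of $M$ consecutive indices, starting at $k_0$, then contributes at most $10M/n$ to this sum. The sum $Z$ of $|R_k|$ over the block satisfies $\mathbb EZ\le M\sqrt{10/n}$.

Two of $q_{k_0},\dots,q_{k_0+M}$ coincide, say in the state $q$ at lag $m\le M$. Then $|F(q)|\,|e^{\mathrm im\vartheta}-1|\le Z$. The golden ratio is badly approximable, so $|e^{\mathrm im\vartheta}-1|\ge1/(CM)$. Hence $|F(q_{k_0})|\le|F(q)|+Z\le CMZ$. Taking expectations gives $\frac12\le CM^2/\sqrt n$, and so $M\ge c_0T^{1/4}$. ∎
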